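# Data Synthesization without Covariate Retention: Sharp Trade-offs between Privacy and Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthetic data intended for prediction are usually built to resemble the original covariates. We determine how much an accurate release has to reveal about those covariates. Consider regression with Gaussian noise, $n$ records, $d$ covariates and smoothness $\beta$, and put $b=2\beta/d$. If the release must be within total variation $\tau$ of being independent of the whole covariate table, the minimax squared prediction error is of order
$$n^{-b/(1+b)}+\min\{1,(n^{1+b}\tau^2)^{-b/(2+b)}\}.$$
If it must hide the covariate distribution, the second term becomes $\min\{1,(n^{b}\tau^2)^{-b/(1+b)}\}$, up to a factor $e^{O(\sqrt{\log n})}$. Three regimes follow. For $\beta>d/2$, optimal prediction is compatible with hiding both the table and its distribution. For $(\sqrt5-1)d/4<\beta<d/2$, only the table can be hidden. For smaller $\beta$, both leakages tend to one for every rate-optimal release. A two-stage synthesis strategy, followed by untuned kernel ridge regression, attains the upper bounds. The lower bounds apply to every release and every learner.

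## 1. Introduction

An organization that shares synthetic data often wants to pass on a regression relation while keeping its subjects confidential. A retailer may be willing to show how sales respond to customer attributes, but not who its customers are or which market segments it serves.

Liu, Lin, Fan and Zhou (2026) formulate this task as minimizing the worst-case prediction error under a privacy constraint on the covariates. Their first stage blends real and synthetic inputs to retain the covariate distribution. Their second stage labels these inputs by kernel ridge regression (KRR). They regard retention as a prerequisite for prediction, and describe the resulting trade-off as *restricted*, meaning that privacy costs little accuracy.

This raises a question about all synthesis strategies. *What must a release reveal about the original covariates in order to support optimal prediction?* The answer is governed by the ratio of smoothness to dimension, as Table 1 shows.

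**Table 1.** Leakage of releases that achieve the optimal prediction rate.

| Smoothness | Covariate table | Covariate distribution |
|---|---|---|
| $\beta>d/2$ | can tend to 0 | can tend to 0 |
| $\frac{\sqrt5-1}{4}d<\beta<d/2$ | can tend to 0 | must tend to 1 |
| $\beta<\frac{\sqrt5-1}{4}d$ | must tend to 1 | must tend to 1 |

For Lipschitz regression, for example, an optimal release can hide its entire input table in three dimensions but not in four.

### 1.1. Contributions

On the methodological side, we determine the privacy–prediction frontier for hiding the table up to constants, and the frontier for hiding the distribution up to a subpolynomial factor. Our strategy needs neither the covariate density nor the noise variance, and the density need not be smooth. The lower bounds come from exchangeable pairs of regression functions that a private release cannot separate but an accurate release must. We also treat general kernels under source and capacity conditions.

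For data providers, the results separate two decisions. Retaining covariate statistics may be useful in itself, but smooth prediction tasks do not require it. For rough or high-dimensional tasks, no generator can promise both optimal accuracy and a hidden covariate table, and our bounds quantify the accuracy that must be given up.

### 1.2. Organization

Section 2 formulates the problem and reviews earlier work. Section 3 describes the strategy, Section 4 states the theorems, and Section 5 concludes. The proofs are in the Appendix.

## 2. Problem Setting and Related Work

### 2.1. Privacy principles

The original data are $D=\{(x_i,y_i)\}_{i=1}^n$, where
$$y_i=f(x_i)+\varepsilon_i .$$
The $x_i$ are i.i.d. from $\rho$, and the $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ are independent of each other and of the inputs. Here $\sigma>0$, $f\in\mathcal F$ and $\rho\in\mathcal P$. Write $X=(x_1,\dots,x_n)$.

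A *synthesis strategy* $\mathcal S$ is any randomized map from $D$ to a release $Z$. Let $P_{f,X}$ be the law of $Z$ given $X$, and let $P_{f,\rho}$ be its unconditional law. Total variation distance is normalized to lie in $[0,1]$.

**Definition 1 (Sample and population leakage).**
$$\mathrm{SL}(\mathcal S)=\sup_{f,\rho}\ \mathbb E_{X\sim\rho^n}\|P_{f,X}-P_{f,\rho}\|_{tv},\qquad 
\mathrm{PL}(\mathcal S)=\sup_{f,\rho,\rho'}\|P_{f,\rho}-P_{f,\rho'}\|_{tv}.$$

SL is the best advantage of an attacker who knows $f$ and $\rho$, sees $Z$, and must tell the true table from a fresh one. PL is the best advantage of an attacker who knows $f$ and must decide between two covariate distributions. Neither attacker sees the original responses.

Small SL rules out the location attacks considered by Liu et al. (2026). Their measure $\mathrm{LID}(X,\hat X,\eta)$ is the fraction of rows in which some attribute of $\hat X$ is within $\eta$ of the original. Suppose that $\rho$ has density at most $\Lambda$ on $[0,1]^d$. A guess independent of $X$ then has expected LID at most $2d\Lambda\eta$. Hence *every* reconstruction $\hat X$ computed from $(Z,f,\rho)$ satisfies
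$$\mathbb E\,\mathrm{LID}(X,\hat X,\eta)\le 2d\Lambda\eta+\mathrm{SL}(\mathcal S).$$

### 2.2. Problem setting

A learner $\mathcal A$ turns $Z$ into a predictor $\hat f$. Its error is
$$\mathcal U(\mathcal S,\mathcal A)=\sup_{f\in\mathcal F,\ \rho\in\mathcal P}\mathbb E\|\hat f-f\|^2 .$$
We use $\|\cdot\|$ for the $L^2([0,1]^d)$ norm of a function and the Euclidean norm of a vector. This error controls prediction under any test distribution with bounded density. We seek
$$\mathcal U_{\rm SL}(n,\tau)=\inf_{\mathrm{SL}(\mathcal S)\le\tau}\ \inf_{\mathcal A}\ \mathcal U(\mathcal S,\mathcal A),\qquad 
\mathcal U_{\rm PL}(n,\tau)=\inf_{\mathrm{PL}(\mathcal S)\le\tau}\ \inf_{\mathcal A}\ \mathcal U(\mathcal S,\mathcal A).$$

### 2.3. Related work

Liu et al. (2026) state an upper bound for one strategy, with a term proportional to the distance between the real and synthetic covariate distributions. They give no lower bound, and we use none of their results. Their privacy measure compares the released table with the original. Measures of this kind need not control what can be inferred from a release (Ganev and De Cristofaro 2025).

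Protecting a sample and protecting its distribution are distinguished by Zhang, Ohrimenko and Cummings (2022), within the framework of Kifer and Machanavajjhala (2014). They give mechanisms for statistical queries, as do Chen and Ohrimenko (2023). Our two leakages correspond to dataset inference (Maini et al. 2021), restricted to the inputs, and to distribution inference (Suri and Evans 2022). Hartmann et al. (2023) show by examples that regression models leak the covariate distribution even when $\mathbb E[y\mid x]$ is fixed. They raise the question of when such leakage is unavoidable. We know of no earlier minimax characterization for either leakage in nonparametric regression.

Replicability and related stability notions make an output insensitive to the whole dataset, responses included (Bun et al. 2023, Hopkins et al. 2024). Differential privacy gives such a guarantee when its parameter is of order $n^{-1/2}$. At that level, the private regression rate is $n^{-b/(2+b)}$ (Cai et al. 2024, for $d=1$). For fixed $\tau$, Theorem 1 hides the covariates at a polynomially faster rate for every $b$.

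We borrow several ideas.

- Using randomness in the data as privacy noise goes back at least to Bhaskar et al. (2011).
- The positive results for smooth functions are close to the equivalence between regression and white noise (Brown and Low 1996, Reiß 2008).
- The two quadrature rates below, and the device of altering a function where it is not sampled, are due to Bakhvalov (1959). Krieg et al. (2022) study quadrature with i.i.d. points.
- Our population lower bound combines priors that correlate the design with the regression function (Robins et al. 2009) and moment matching (Wu and Yang 2019).

## 3. Two-Stage Data Synthesization without Retention

### 3.1. Removing the design from the bias and the covariance

The first stage draws synthetic inputs without looking at $D$. The difficulty lies in the second stage. Given $X$, a linear estimate of $f$ is Gaussian, and both its bias and its covariance depend on $X$.

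We control the bias by interpolating at the finest scale the data allow, and only afterwards averaging to the scale needed for prediction. We then complete the covariance to a fixed multiple of the identity. Local residuals supply the noise for this step, so $\sigma$ need not be known.

### 3.2. The synthesis strategy

Put $q=\lceil\beta\rceil+2$ and $p=q^d$. Polynomials have degree less than $q$ in each variable. Fix disjoint subcubes of $[0,1]^d$, called *windows* and numbered $0,\dots,p$. Choose them so that polynomial interpolation at one point from each of windows $1,\dots,p$ is always uniquely solvable, with uniformly bounded norm. Small neighborhoods of a tensor grid have this property. Rescale the windows to each dyadic cube.

**Algorithm 1.**

**Input:** the data $D$, a power $k$ of $2^d$ with $k\le n^{1/(1+b)}$, and a variance $v\ge0$.

*Stage 1 (covariate generation).*

1. Draw $x_1^*,\dots,x_n^*$ independently and uniformly from $[0,1]^d$.

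*Stage 2 (response reconstruction).*

2. **Split.** Draw independent $n_1,n_2\sim\mathrm{Poisson}(n/3)$. Let $D_1$ be the first $n_1$ records and $D_2$ the next $n_2$. Consider the dyadic cubes with volume in $[1/n,1/k]$. Call the largest ones *coarse* and the smallest ones *fine*.

3. **Integrate.** A cube $Q$ is *good* if each of its windows $1,\dots,p$ contains an input of $D_1$. For good $Q$, pick one record at random from each of these windows and let $I_Qy$ interpolate their responses. Let $R_Q$ be the set of points for which $Q$ is the smallest good cube containing them. Take an orthonormal polynomial basis on each coarse cube, giving $\phi_1,\dots,\phi_{kp}$. Define the matrix $W$ by
$$(Wy)_j=\sum_Q\int_{R_Q}(I_Qy)\,\phi_j .$$

4. **Collect residuals.** A fine cube is *rich* if all its windows contain an input of $D_2$. Choose $kp$ rich cubes uniformly without replacement. In each, pick one record per window. The response in window 0, minus its prediction by the interpolant of the other $p$ responses, is a linear form $\langle\gamma,y\rangle$. Collect the values $\langle\gamma,y\rangle/\|\gamma\|$ in $\zeta\in\mathbb R^{kp}$.

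5. **Equalize.** Draw $\xi\sim\mathcal N(0,I)$ and set
$$V=(C_1n^{-1}I-WW^\top)^{1/2},\qquad \tilde\theta=Wy+V\zeta+\sqrt v\,\xi,\qquad \tilde f=\sum_j\tilde\theta_j\phi_j .$$

**Output:** $D^*=\{(x_i^*,\tilde f(x_i^*))\}_{i=1}^n$.

The algorithm *fails*, and uses $\tilde\theta=0$, if $n_1+n_2>n$, if some coarse cube is not good, if fewer than $\max(c_1n,kp)$ cubes are rich, or if $WW^\top\not\preceq C_1n^{-1}I$. The constants $c_1,C_1$ are fixed in Lemma 3.

The downstream user takes a kernel with $K(x,x)\le\kappa^2$ and computes
$$\hat f=\arg\min_{g\in\mathcal H_K}\ \frac1n\sum_{i=1}^n\big(g(x_i^*)-\tilde f(x_i^*)\big)^2+\frac{\kappa^2}{n}\|g\|_K^2. \tag{1}$$

## 4. Theoretical Verification

**Assumption 1.** The class $\mathcal F$ is the unit ball of the Sobolev space $H^\beta$ or of the Hölder space $C^\beta$ on $[0,1]^d$, with $\beta>0$. The class $\mathcal P$ consists of all densities with values in $[1/\Lambda,\Lambda]$, where $\Lambda>1$.

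Without a privacy constraint, the minimax error is of order $n^{-b/(1+b)}$ (Stone 1982). We call a sequence of strategies and learners *rate-optimal* if it attains this order. Fix any $\tau_0<1$. Constants may depend on $\beta,d,\Lambda,\sigma,\tau_0$ and the kernel.

**Theorem 1 (Hiding the table).** Under Assumption 1, for all $n\ge2$ and $0<\tau\le\tau_0$,
$$\mathcal U_{\rm SL}(n,\tau)\asymp n^{-\frac b{1+b}}+\min\Big\{1,\ (n^{1+b}\tau^2)^{-\frac b{2+b}}\Big\}.$$

**Theorem 2 (Hiding the distribution).** Under the same conditions, put $\Psi=\min\{1,(n^b\tau^2)^{-b/(1+b)}\}$. Then
$$c\Big(n^{-\frac b{1+b}}+e^{-C\sqrt{\log n}}\,\Psi\Big)\le\mathcal U_{\rm PL}(n,\tau)\le C\Big(n^{-\frac b{1+b}}+\Psi\Big).$$
The upper bound is attained with $\mathrm{SL}\le\tau$ as well.

Whenever these upper bounds are nontrivial, Algorithm 1 and the learner (1) attain them. Any bounded kernel works for which $H^{\beta+d/2}$ embeds continuously in $\mathcal H_K$.

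**Corollary 1.** Let $\beta_0=(\sqrt5-1)d/4$.

1. A rate-optimal sequence with $\mathrm{SL}\to0$ exists if and only if $\beta>\beta_0$. If $\beta<\beta_0$, every rate-optimal sequence has $\mathrm{SL}\to1$.
2. If $\beta>d/2$, some rate-optimal sequence has both $\mathrm{SL}\to0$ and $\mathrm{PL}\to0$. If $\beta<d/2$, every rate-optimal sequence has $\mathrm{PL}\to1$.

The next result covers general kernels under the source and capacity conditions used by Liu et al. (2026), imposed relative to a public reference measure.

**Theorem 3 (General kernels).** Let $K$ be a Mercer kernel on a compact space, and let $L_K$ be its integral operator for a public probability measure $\mu$. Suppose that $\mathrm{Tr}((L_K+\lambda I)^{-1}L_K)\le C\lambda^{-s}$ for some $s\in(0,1]$ and all $\lambda>0$. Let
$$\mathcal F=\{L_K^rh:\|h\|_{L^2(\mu)}\le1\},\quad \tfrac12<r\le1,\qquad \mathcal P=\{\rho:\rho\ge\mu/\Lambda\},$$
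and let $\sigma$ be known. There is a two-stage strategy for which the learner (1) satisfies, uniformly over $\mathcal F$ and $\mathcal P$,
$$\mathbb E\|\hat f-f\|_{L^2(\mu)}^2\le Cn^{-\frac{2r}{2r+s}},\qquad \max(\mathrm{SL},\mathrm{PL})\le Cn^{\frac12-r}\log^rn .$$

We make three comments.

- *Origin of the thresholds.* An optimal predictor estimates $k\asymp n^{1/(1+b)}$ coefficients, each with noise variance $1/n$. Redrawing the table perturbs each coefficient by the randomized quadrature error $n^{-(1+b)/2}$. The squared signal-to-noise ratio is $kn^{-b}$, which vanishes exactly when $b^2+b>1$. Changing the distribution can move the whole coefficient vector by the deterministic quadrature error $n^{-b/2}$. The ratio is then $n^{1-b}$.

- *When the trade-off is restricted.* Above $\beta_0$, sample leakage can be reduced to order $n^{-(b^2+b-1)/(2+2b)}$ without affecting the rate, and no further. Below $\beta_0$, even $\mathrm{SL}\le0.99$ forces the slower rate $n^{-b(1+b)/(2+b)}$.

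- *Scope.* The lower bounds also cover releases of fitted models. They are worst-case statements over $f$, and their privacy terms do not use the noise distribution. The upper bounds do use Gaussian noise of constant variance. They are guarantees within this model and do not assert differential privacy.

## 5. Conclusions

Whether accurate synthetic data must carry information about the original covariates depends on $\beta/d$. Above $1/2$, neither the table nor its distribution needs to leak. Below $1/2$ the distribution must leak, and below $(\sqrt5-1)/4$ the table must leak too.

Two questions remain. (1) The subpolynomial gap in Theorem 2 leaves population leakage undecided at exactly $\beta=d/2$. (2) With categorical responses or heteroscedastic noise, the noise itself depends on the inputs, and the thresholds may change.

## Appendix. Proofs

We assume throughout that $n$ is large. For bounded $n$, releasing zero responses gives the upper bounds, and the unconstrained minimax bound gives the lower bounds.

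### A.1. The downstream learner

The following is a leave-one-out bound in the manner of Zhang (2003).

**Lemma 1.** Let $f,\tilde f\in L^2(\mu)$ be fixed, and let the $x_i^*$ be i.i.d. from $\mu$. With norms in $L^2(\mu)$, the learner (1) satisfies
$$\mathbb E\|\hat f-f\|^2\le18\|\tilde f-f\|^2+16\inf_{g\in\mathcal H_K}\Big\{\|g-f\|^2+\frac{\kappa^2}n\|g\|_K^2\Big\}.$$

**Proof.** Add an $(n+1)$st point and minimize $\sum_{i\le n+1}(g-\tilde f)(x_i^*)^2+\kappa^2\|g\|_K^2$. By the Sherman–Morrison formula, omitting point $i$ multiplies its residual by
$$1+\Big\langle K_{x_i^*},\Big(\sum_{l\ne i}K_{x_l^*}\otimes K_{x_l^*}+\kappa^2I\Big)^{-1}K_{x_i^*}\Big\rangle_K\le2 .$$
By exchangeability and minimality, $\mathbb E\|\hat f-\tilde f\|^2\le4(\|g-\tilde f\|^2+\kappa^2\|g\|_K^2/n)$ for every $g$. Two uses of $\|u+w\|^2\le2\|u\|^2+2\|w\|^2$ finish the proof. ∎

Under Assumption 1, extend $f$ to a compactly supported function of the same smoothness, and truncate its Fourier transform at frequency $1/h$. This gives $g$ with $\|g-f\|\le Ch^\beta$ and $\|g\|_{H^{\beta+d/2}}\le Ch^{-d/2}$. For $h^d=n^{-1/(1+b)}$, the infimum in Lemma 1 is at most $Cn^{-b/(1+b)}$. It therefore suffices to bound the error of $\tilde f$.

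### A.2. Bias and noise of Algorithm 1

Extend the records to an infinite i.i.d. sequence, which changes nothing when the algorithm succeeds. The inputs of $D_1$ and $D_2$ are then independent Poisson processes of intensity $n\rho/3$.

Call $t=n|Q|$ the *level* of $Q$. The levels form a geometric sequence in $[1,n/k]$. By the Bramble–Hilbert lemma (Dupont and Scott 1980), or Taylor's theorem for $C^\beta$, we can write $f$ on each $Q$ as a polynomial plus a remainder $g_Q$, with
$$\sum_{Q\text{ of level }t}\int_Qg_Q^2\le C(t/n)^b. \tag{2}$$
Define vectors in $\mathbb R^{kp}$ by
$$\theta=(\langle f,\phi_j\rangle)_j,\qquad e_Q=\Big(\int_{R_Q}(I_Qf-f)\phi_j\Big)_j,\qquad e=\sum_Qe_Q .$$
Here $e_Q=0$ if $Q$ is not good. If every coarse cube is good, the sets $R_Q$ partition $[0,1]^d$, and $Wy=\theta+e+W\varepsilon$.

**Lemma 2.** We have $\mathbb E\|e\|^2\le Cn^{-b}$ and $\mathbb E\|e-\mathbb Ee\|^2\le Ckn^{-1-b}$.

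**Proof.** Let $E_Q$ be the event that some child of $Q$ is not good. For fine $Q$, let it be the sure event. Then $R_Q$ is empty outside $E_Q$, and $\mathbb P(E_Q)\le Ce^{-ct}$. Interpolation is bounded and reproduces polynomials, so
$$r_Q:=\int_{R_Q}(I_Qf-f)^2\le C\,\mathbf 1_{E_Q}\Big(\int_Qg_Q^2+|Q|\sum_{x_i\in D_1\cap Q}g_Q(x_i)^2\Big).$$
Adding a point cannot create the event $E_Q$. Mecke's formula for Poisson processes therefore gives $\mathbb Er_Q\le Cte^{-ct}\int_Qg_Q^2$. By (2),
$$\sum_{Q\text{ of level }t}\mathbb Er_Q\le Ct^{1+b}e^{-ct}n^{-b}. \tag{3}$$
The sets $R_Q$ are disjoint, so Bessel's inequality gives $\|e\|^2\le\sum_Qr_Q$. Summing (3) over the levels proves the first claim.

Only $p$ basis functions are nonzero on $Q$, and each is bounded by $C\sqrt k$. Hence $\|e_Q\|^2\le Ck|Q|r_Q$. The vector $e_Q$ depends only on the points and random choices inside $Q$, so these vectors are independent within a level. Thus
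$$\mathbb E\Big\|\sum_{Q\text{ of level }t}(e_Q-\mathbb Ee_Q)\Big\|^2\le Ct^{2+b}e^{-ct}\,kn^{-1-b}.$$
Minkowski's inequality over the levels proves the second claim. ∎

Let $m$ be the mean of $\zeta$ given the inputs and the random choices in Steps 2–4. These variables also determine whether the algorithm fails. Set $m=0$ on failure.

**Lemma 3.** For suitable $c_1,C_1$ depending only on $\beta,d,\Lambda$, the failure probability is at most $\pi_n=e^{-n^c}$. Moreover, $\mathbb E\|m\|^2\le Ckn^{-b}$.

**Proof.** Put $\nu=n/k\ge n^{b/(1+b)}$. The event $n_1+n_2>n$ has probability at most $e^{-cn}$. Some coarse cube fails to be good with probability at most $Cke^{-c\nu}$. Fine cubes are rich independently, with probabilities bounded below. So at least $c_1n\ge kp$ of them are rich, except with probability $e^{-cn}$.

Fix a coarse cube. Let $F_t$ be the fraction of its $\nu/t$ subcubes of level $t$ for which $E_Q$ occurs. For $t\le\nu^{1/6}$, Hoeffding's inequality gives
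$$\mathbb P(F_t>Ce^{-ct}+t^{-2})\le e^{-2\nu/t^5}\le e^{-2\nu^{1/6}} .$$
For larger $t$, a union bound gives $\mathbb P(F_t>0)\le C\nu e^{-c\nu^{1/6}}$. Outside an event of probability $e^{-n^c}$, we thus have $F_t\le Ct^{-2}$ for all levels and all coarse cubes.

A cube $Q$ contributes a vector of norm at most $C\sqrt k\,|Q|\mathbf 1_{E_Q}$ to a row of $W$. Cubes of one level use disjoint records, so level $t$ contributes a vector of norm at most $C(tF_t/n)^{1/2}$. Every row therefore has norm at most $Cn^{-1/2}\sum_tt^{-1/2}\le Cn^{-1/2}$. Since $WW^\top$ is block diagonal with blocks of size $p$, we get $WW^\top\preceq C_1n^{-1}I$.

Finally, each form $\gamma$ annihilates polynomials. By Cauchy–Schwarz, the squared mean of the residual from a fine cube $Q$ is at most $\sum_{x_i\in D_2\cap Q}g_Q(x_i)^2$. By (2), these quantities have expected total at most $Cn^{1-b}$. When at least $c_1n$ cubes are rich, each is selected with probability at most $kp/(c_1n)$. This proves the bound on $m$. ∎

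**Proposition 1.** With $\bar v=C_1\sigma^2/n+v$, Algorithm 1 satisfies
$$\mathbb E\|\tilde f-f\|^2\le C(k^{-b}+k\bar v),\qquad 
\mathrm{SL}\le C\sqrt{\frac{kn^{-1-b}}{\bar v}}+2\pi_n,\qquad 
\mathrm{PL}\le C\sqrt{\frac{n^{-b}}{\bar v}}+2\pi_n .$$

**Proof.** Condition on $X$ and on the choices in Steps 2–4, and suppose that the algorithm succeeds. The coordinates of $\zeta$ use disjoint records, none of which enters $Wy$. Hence
$$\tilde\theta\sim\mathcal N(\theta+e+Vm,\ \bar vI).$$
Lemma 3 gives $\mathbb E\|Vm\|^2\le Ckn^{-1-b}$. The error bound now follows from (2) at the coarse level and Lemmas 2 and 3.

Two Gaussians with covariance $\bar vI$ and means $u,u'$ are within total variation $\|u-u'\|/\sqrt{\bar v}$. Fix a vector $e_0$. By convexity, the expected distance between the law of $\tilde\theta$ given $X$ and $\mathcal N(\theta+e_0,\bar vI)$ is at most
$$\pi_n+C\bar v^{-1/2}\big(\mathbb E\|e-e_0\|^2+kn^{-1-b}\big)^{1/2}.$$
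The same bound holds for the unconditional law. For SL, take $e_0=\mathbb Ee$. For PL, take $e_0=0$, which does not depend on $\rho$. The release is a randomized function of $\tilde\theta$, so Lemma 2 and the triangle inequality give the claims. ∎

### A.3. Accurate releases separate exchangeable pairs

For $H>0$, define the density $p_H(u)=3(H-|u|)_+^2/(2H^3)$. If $U\sim p_H$, then $\mathbb E(H-|U|)^{-2}=3/H^2$.

**Lemma 4.** Let $(\theta_j,\theta_j',\Delta_j)$, $j\le k$, be independent triples. For a real function $U$, write $U_j=U(\theta_j)$ and $U_j'=U(\theta_j')$. Suppose that, for some $\delta>0$:

1. The pair $(\theta_j,\theta_j')$ is exchangeable, $U_j\sim p_H$, and $|U_j'-U_j|\le\delta$.
2. The variable $\Delta_j\in\{0,\pm\delta\}$ is symmetric given $\theta_j$, and $\mathbb P(\Delta_j\ne0)\ge1/4$.
3. $\mathbb P(U_j'-U_j\ne\Delta_j\mid\theta_j)\le3\delta/(H-|U_j|)$.

Given all these variables, draw $\hat U\in[-H,H]^k$ from a law $Q_\theta$ that depends only on $\theta=(\theta_j)_j$. Put
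$$\chi^2=\frac{\mathbb E\|\hat U-U\|^2}{kH^2},\qquad \omega=\frac{\delta\sqrt k}H,\qquad T=\mathbb E\|Q_\theta-Q_{\theta'}\|_{tv}.$$
If $\chi,\omega\le c_0:=1/400$, then
$$T\ge\omega/16\qquad\text{and}\qquad T\ge1-C(\chi/\omega+k^{-1/2}).$$

**Proof.** Let $Y=\|U'-\hat U\|^2-\|U-\hat U\|^2$, and let $h$ be odd with $|h|\le1$. By exchangeability, drawing $\hat U$ from $Q_{\theta'}$ instead of $Q_\theta$ reverses the sign of $\mathbb Eh(Y)$. Hence $T\ge\mathbb Eh(Y)$.

Put $G=2\langle\Delta,U-\hat U\rangle$ and $Y_0=\|\Delta\|^2+G$. Given $(\theta,\hat U)$, the $\Delta_j$ are independent and symmetric. So $G$ is symmetric and $\mathbb EG^2\le4\delta^2kH^2\chi^2$. By condition 3 and Cauchy–Schwarz,
$$\mathbb E|Y-Y_0|\le\sum_j\mathbb E\Big[\frac{3\delta}{H-|U_j|}\big(\delta^2+4\delta|U_j-\hat U_j|\big)\Big]\le21k\delta^2(\delta/H+\chi). \tag{4}$$

First let $h(y)$ be $y/y_0$ clipped to $[-1,1]$, where $y_0=2\delta H\sqrt k$. We have $\mathbb Eh(G)=0$ and $\|\Delta\|^2\le y_0/2$. Since $h$ is nondecreasing,
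$$\mathbb Eh(Y_0)\ge\mathbb E\Big[\frac{\|\Delta\|^2}{y_0}\mathbf 1\{|G|\le y_0/2\}\Big]\ge\frac\omega2\Big(\frac14-4\chi^2\Big).$$
With (4), this gives $T\ge\frac\omega2\big(\frac14-4\chi^2-21(\omega+\chi)\big)\ge\omega/16$.

Next take $h=\operatorname{sign}$. Chebyshev's inequality gives $\mathbb P(\|\Delta\|^2<k\delta^2/8)\le16/k$. Also,
$$\mathbb E\big(|G|+|Y-Y_0|\big)\le Ck\delta^2(\chi/\omega+k^{-1/2}).$$
Markov's inequality yields $\mathbb P(Y\le0)\le C(\chi/\omega+k^{-1/2})$, which proves the second bound. ∎

### A.4. A two-scale family of regression functions

We use standard properties of B-splines (de Boor 2001). Let $B$ be the tensor cardinal B-spline of order $q$, supported on $[0,q]^d$. It belongs to $C^{q-2}$. Its integer translates are nonnegative, sum to one, and form a Riesz sequence. For each integer $M\ge2$,
$$B(x)=\sum_{i\in\mathcal I}A_iB(Mx-i),\qquad \mathcal I=\{0,\dots,q(M-1)\}^d,\qquad 0<A_i\le1 .$$

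Divide $[0,1]^d$ into $k=L^d$ equal *blocks*, indexed by $j\in\{0,\dots,L-1\}^d$, and into $N=(qLM)^d$ equal *cells*. We will always have $k\le n/\log n$ and $N\ge n$. Define
$$B_{j,i}(x)=B(qLMx-qMj-i),\qquad f_\theta=\sum_{j,i}\theta_{j,i}B_{j,i},\qquad U(\theta_j)=\frac{\langle\theta_j,A\rangle}{\|A\|^2}.$$
Each $B_{j,i}$ is supported on $p$ cells of block $j$, and each cell lies in at most $p$ supports. The Riesz property gives $\|f_\theta\|^2\asymp\|\theta\|^2/N$. In particular, $\|A\|^2\asymp|\mathcal I|\asymp N/k$.

Put $H=c_2k^{-b/2}$ and $a=c_2N^{-b/2}$. For small $c_2$,
$$f_\theta\in\mathcal F\quad\text{whenever}\quad\theta_j=u_jA+\xi_j,\ \ |u_j|\le H,\ \ \|\xi_j\|_\infty\le a\ \text{ for all }j. \tag{5}$$
Indeed, the first terms sum to $\sum_ju_jB(qLx-qj)$. A spline sum with mesh $h$ and coefficients bounded by one has derivatives of order $l\le\lceil\beta\rceil$ bounded by $Ch^{-l}$. By interpolation, its $C^\beta$ and $H^\beta$ norms are at most $Ch^{-\beta}$. Applying this at both scales proves (5).

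Given a predictor $\hat f$, project it onto the span of the $B_{j,i}$, apply $U$ in each block, and clip to $[-H,H]$. The result $\hat U$ satisfies
$$\sum_j\big(\hat U_j-U(\theta_j)\big)^2\le Ck\|\hat f-f_\theta\|^2\quad\text{whenever all }|U(\theta_j)|\le H. \tag{6}$$
Post-processing increases neither leakage, so below we regard $\hat U$ as the release. We write $\mathcal U$ for the error of the original strategy and learner.

### A.5. Pairs that a release with bounded sample leakage cannot separate

**Proposition 2.** Suppose that $\mathrm{SL}\le\tau\le\tau_0$ and $\omega\le c(k^{2+b}/n^{1+b})^{1/2}$. Conditions 1–3 of Lemma 4 can be met with
$$\chi^2\le C\,\mathcal U k^b+o(1),\qquad T\le1-(1-\tau-n^{-1-b})^2. \tag{7}$$

**Proof.** Let $\rho$ be uniform and $Q_\theta=P_{f_\theta,\rho}$. Choose the least $M$ with $N\ge C_2n$, where $C_2$ is a large constant. Then $N\asymp n$.

*Step 1: unobserved coefficients.* We couple $X$ with independent uniform labels $\ell_{j,i}\in\{-1,0,1\}$. The coupling is a simple case of domination by a product measure (Liggett et al. 1997).

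Attach an independent $\mathrm{Bernoulli}(p_1)$ variable to each pair consisting of a spline and a cell in its support, where $(1-p_1)^p=2/3$. Label a spline $-1$ if any of its variables equals one. Otherwise label it uniformly in $\{0,1\}$. Call a cell *open* if all its variables equal one.

Cells are open independently, each with probability at least $p_1^p\ge2n/N$. By thinning the open cells, we can therefore construct a Poisson process of intensity $2n$ all of whose points lie in open cells. Let $\mathcal E$ be the event that it has at least $n$ points, so that $\mathbb P(\mathcal E^c)\le e^{-n/4}$. On $\mathcal E$, draw $X$ from these points without replacement. Otherwise draw $X$ afresh. Then $X\sim\rho^n$. On $\mathcal E$, the values $f_\theta(x_l)$ involve only coefficients labeled $-1$.

*Step 2: the prior.* The following construction is carried out independently in each block, and we drop the index $j$. Let $\xi$ have i.i.d. coordinates with density $\cos^2(\pi x/2a')/a'$ on $[-a',a']$, where $a'=c_3a$. Write $\xi^\perp$ for its projection onto $A^\perp$, and $g$ for the density of that projection. Since $\|A\|^2\asymp|\mathcal I|$, we have $\|\xi^\perp\|_\infty\le a$ for small $c_3$.

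Set $\theta=uA+\xi^\perp$, with $u\sim p_H$ independent of $\xi$, and take both independent of Step 1. Then (5) applies and $U(\theta)=u$. The density $\Pi$ of $\theta$ is proportional to $p_H(U(\theta))\,g(\theta^\perp)$.

Each coordinate density of $\xi$ has Fisher information $\pi^2/a'^2$. Integrating the score along a segment, and then projecting, gives
$$\|g-g(\cdot+w)\|_{tv}\le\frac{\pi\|w\|}{2a'}\qquad(w\in A^\perp). \tag{8}$$
The hypothesis on $\omega$ ensures that $\delta\le a'/(5\sqrt{|\mathcal I|})$.

*Step 3: a symmetric move.* Put
$$\gamma=-\frac{\sum_i\ell_iA_i^2}{\sum_{i:\ell_i=0}A_i^2},\qquad 
w_i=\begin{cases}\ell_iA_i,&\ell_i\ne0,\\ \gamma A_i,&\ell_i=0.\end{cases}$$
Call the block *active* if the denominator is positive and $|\gamma|\le1$. The numerator has mean zero, the denominator has mean of order $|\mathcal I|$, and both have variance at most $|\mathcal I|$. For large $n$, the block is thus active with probability at least $3/4$.

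In an active block, $w\perp A$ and $\|w\|\le\sqrt{|\mathcal I|}$. The vector $A+w$ vanishes on the coefficients labeled $-1$. Reversing the signs of all labels preserves activity and sends $w$ to $-w$.

In an inactive block, set $\theta'=\theta$ and $\Delta=0$. In an active block, draw a uniform sign $z$ and put
$$\theta^+=\theta+z\delta(A+w),\qquad g^+=g(\cdot+z\delta w).$$
Following Barker (1965), set $\theta'=\theta^+$ with probability $\Pi(\theta^+)/(\Pi(\theta)+\Pi(\theta^+))$, and $\theta'=\theta$ otherwise. Using the same uniform random number, set $\Delta=z\delta$ with probability $\frac{g^+}{g+g^+}(\theta^\perp)$, and $\Delta=0$ otherwise.

Given the labels and the unordered pair $\{\theta,\theta^+\}$, the law of $\theta$ on that pair is proportional to $\Pi$, because $z$ is symmetric. Thus $\theta$ and $\theta'$ are conditionally i.i.d. Since $U(\theta^+)=U(\theta)+z\delta$, condition 1 holds.

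The map $(\ell,z)\mapsto(-\ell,-z)$ fixes $zw$ and reverses $\Delta$. So $\Delta$ is symmetric given $\theta$. By (8),
$$\int\frac{gg^+}{g+g^+}\ge\frac12\int\min(g,g^+)\ge\frac13 .$$
Hence $\mathbb P(\Delta\ne0)\ge1/4$, which is condition 2.

The two acceptance probabilities differ by at most
$$\min\Big\{1,\Big|\frac{p_H(u+z\delta)}{p_H(u)}-1\Big|\Big\}\le\frac{3\delta}{H-|u|},$$
which is condition 3. The bound on $\chi$ follows from (6).

*Step 4: using privacy.* We now let $\theta$ and $\ell$ include all blocks. For fixed $\theta$, define the subprobability measure
$$R=\mathbb E[\mathbf 1_{\mathcal E}P_{f_\theta,X}\mid\ell].$$
By Step 1, it depends on $\theta$ only through the coefficients labeled $-1$. It is therefore determined by the $\sigma$-field $\mathcal G$ generated by the labels and the unordered pairs, with singletons in inactive blocks.

Let $\psi_\theta\in[0,1]$ be the density of $R\wedge Q_\theta$ with respect to $R$. Since $\theta$ is independent of $(\ell,X)$, convexity of total variation and $\mathrm{SL}\le\tau$ give
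$$\mathbb E\int\psi_\theta\,dR\ge1-\tau-e^{-n/4}.$$
The measure $\psi_\theta\psi_{\theta'}R$ lies below both $Q_\theta$ and $Q_{\theta'}$. Given $\mathcal G$, the variables $\theta$ and $\theta'$ are i.i.d. By Cauchy–Schwarz,
$$1-T\ge\mathbb E\int\big(\mathbb E[\psi_\theta\mid\mathcal G]\big)^2dR\ge\Big(\mathbb E\int\psi_\theta\,dR\Big)^2 .$$
This proves (7). ∎

### A.6. Pairs that a release with bounded population leakage cannot separate

**Proposition 3.** There is a number $n_*$ with $n^b\le n_*\le n^be^{C\sqrt{\log n}}$ such that the following holds. If $\mathrm{PL}\le\tau\le\tau_0$ and $\omega\le c(k^{1+b}/n_*)^{1/2}$, then conditions 1–3 of Lemma 4 can be met with (7).

**Proof.** Let $J=\lceil\sqrt{(b+3)\log n}\,\rceil$, and choose the least $M$ with $N\ge ne^J$. Take equally spaced nodes $\lambda_0,\dots,\lambda_J$ spanning $[1,\Lambda^{1/p}]$, with spacing $h$. Lagrange interpolation gives weights $\gamma_l$ such that
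$$\sum_l\gamma_l=1,\qquad \sum_l\gamma_l\lambda_l^r=0\quad(1\le r\le J). \tag{9}$$
They satisfy $|\gamma_l|\le(\Lambda/h)^J/(l!(J-l)!)$. Hence $1\le\Gamma:=\sum_l|\gamma_l|\le C^J$.

Put $a_0=a/\log^2n$ and $n_*=(ne^J)^b\Gamma^2\log^4n$. The hypothesis on $\omega$ ensures that $\delta\le a_0/(2\Gamma)$.

*Step 1: two priors.* Attach to each spline a multiplier chosen from the nodes. Let $\lambda(x)$ be the product of the multipliers of the splines whose supports contain $x$. Then $1\le\lambda\le\Lambda$ almost everywhere, so $\rho_\lambda=\lambda/\int\lambda$ belongs to $\mathcal P$.

Fix $u,u'\in[-H,H]^k$ with $\|u-u'\|_\infty\le\delta$. For the spline $(j,i)$, let $\nu$ and $\nu'$ be the Laplace laws of scale $a_0$ centered at $u_jA_i$ and $u_j'A_i$. Then $|d\nu'/d\nu-1|\le e^{\delta/a_0}-1\le1/\Gamma$. Define two joint laws of its multiplier and its coefficient by
$$\pi_u(\lambda_l,\cdot)=\frac{|\gamma_l|}\Gamma\,\nu,\qquad 
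\pi'(\lambda_l,\cdot)=\frac{|\gamma_l|}\Gamma\,\nu+\gamma_l(\nu'-\nu).$$
Both are probability measures, and their coefficient marginals are $\nu$ and $\nu'$. Use the same symbols for their products over all splines, and set
$$Q_u=\int P_{f_\theta,\rho_\lambda}\,d\pi_u,\qquad Q'=\int P_{f_\theta,\rho_\lambda}\,d\pi' .$$

The vector $\theta$ has the same law under $\pi'$ as under $\pi_{u'}$. Except with probability $Ne^{-\log^2n}$, all its coordinates are within $a$ of their centers, and then $f_\theta\in\mathcal F$ by (5). Coupling the two priors with the same $\theta$ and using $\mathrm{PL}\le\tau$ gives
$$\|Q'-Q_{u'}\|_{tv}\le\tau+Ne^{-\log^2n}. \tag{10}$$

*Step 2: the data cannot separate $\pi_u$ from $\pi'$.* Generate inputs from a Poisson process of intensity $2n\lambda(x)$, with responses from $f_\theta$. Change the prior one spline at a time, conditioning on the variables of all other splines.

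Only the records in the support of the current spline are affected. Their number is Poisson with mean $\lambda_lt$, where $t\le Cn/N$. Given this number, their law depends on the coefficient but not on the multiplier. When there are no records, it does not depend on the coefficient either, so this case contributes nothing against $\nu'-\nu$. The change in total variation is therefore at most
$$\sum_{m\ge1}\Big|\sum_l\gamma_le^{-\lambda_lt}\frac{(\lambda_lt)^m}{m!}\Big|\le\Gamma\sum_{r>J}\frac{(2\Lambda t)^r}{r!}\le\Gamma(2\Lambda t)^{J+1}.$$
For the first inequality, expand the exponential and use (9) to remove all powers from $1$ to $J$. Summing over at most $N$ splines gives at most $nC^Je^{-J^2}\le C^Jn^{-2-b}$.

Except with probability $e^{-n/4}$, the process has at least $n$ records. Drawing $n$ of them without replacement then produces an i.i.d. sample from $(f_\theta,\rho_\lambda)$. Thus $\|Q_u-Q'\|_{tv}\le C^Jn^{-2-b}+2e^{-n/4}$. With (10),
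$$\|Q_u-Q_{u'}\|_{tv}\le\tau+n^{-1-b}. \tag{11}$$

*Step 3: the exchangeable pair.* Apply Lemma 4 to the states $u_j\sim p_H$, with $U$ the identity. Let $\Delta_j=z_j\delta$ for a uniform sign $z_j$. Set $u_j'=u_j+\Delta_j$ with the Metropolis probability $\min\{1,p_H(u_j+\Delta_j)/p_H(u_j)\}$, and $u_j'=u_j$ otherwise. This move is reversible, and its rejection probability is at most $2\delta/(H-|u_j|)$. So conditions 1–3 hold, and (11) implies the bound on $T$ in (7).

When all coefficients are within $a$ of their centers, $f_\theta$ is uniformly within $a$ of the spline with coefficients $u_jA$. Applying (6) to that spline gives
$$\chi^2\le C(\mathcal U+a^2)/H^2+4Ne^{-\log^2n}=O(\mathcal Uk^b)+o(1).\qquad∎$$

### A.7. Proofs of Theorems 1 and 2 and Corollary 1

**Upper bounds.** For Theorem 1, release zero responses if $n^{1+b}\tau^2<1$. Otherwise let $k$ be the largest power of $2^d$ not exceeding
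$$\min\{n^{1/(1+b)},(n^{1+b}\tau^2)^{1/(2+b)}\},$$
and take $v=Ckn^{-1-b}/\tau^2$ with $C$ large. Since $\pi_n=o(\tau)$, Proposition 1 gives $\mathrm{SL}\le\tau$. Also $k\bar v\le Ck^{-b}$, so the error is at most $Ck^{-b}$.

For Theorem 2, release zero responses if $n^b\tau^2<1$. Otherwise let $k$ be the largest power of $2^d$ not exceeding $\min\{n,n^b\tau^2\}^{1/(1+b)}$, and take $v=Cn^{-b}/\tau^2$. Both leakages are then at most $\tau$, and the error is again at most $Ck^{-b}$. In both cases, Section A.1 transfers the bound to the learner (1).

**Lower bounds.** The term $n^{-b/(1+b)}$ is the unconstrained lower bound. For Theorem 1, put $\alpha=2+b$ and $n_*=n^{1+b}$. For Theorem 2, put $\alpha=1+b$ and take $n_*$ from Proposition 3. It remains to show that
$$\mathcal U\ge c\min\{1,(n_*\tau^2)^{-b/\alpha}\}.$$
By monotonicity in $\tau$, we may assume that $\tau\ge n_*^{-1/2}$. In particular, $\tau\ge n^{-1-b}$.

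Set $\omega=\min\{65\tau,c_0\}$. Let $k=L^d$ be the least value for which Proposition 2 or 3 allows this $\omega$. Then $k\asymp(n_*\tau^2)^{1/\alpha}$, and so $k\le n/\log n$. We claim that $\chi$ is bounded below by a positive constant. Suppose that $\chi\le c_0$, so that Lemma 4 applies.

- If $\omega=65\tau$, then (7) gives $T\le4\tau$, whereas Lemma 4 gives $T\ge65\tau/16$. This is a contradiction.
- If $\omega=c_0$, then $k\to\infty$. Lemma 4 and (7) give $(1-\tau_0)^2/2\le C(\chi+k^{-1/2})$, so $\chi\ge c$.

The first part of (7) now gives $\mathcal U\ge ck^{-b}$, as required.

**The corollary.** The inequality $b(1+b)/(2+b)>b/(1+b)$ is equivalent to $b^2+b>1$, that is, to $\beta>\beta_0$. By Theorem 1, exactly in this case can $\tau\to0$ without loss of rate. Now let $\beta<\beta_0$, and suppose that $\mathrm{SL}\le\tau_0<1$ along a subsequence. The error there is at least $cn^{-b(1+b)/(2+b)}$, so the sequence is not rate-optimal. Part 2 follows in the same way from Theorem 2, by comparing $b^2/(1+b)$ with $b/(1+b)$. ∎

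### A.8. Proof of Theorem 3

Let $L_\mu,L_\rho,L_D$ be the averages of $K_x\otimes K_x$ on $\mathcal H_K$ under $\mu$, $\rho$ and the empirical distribution of $X$. Put $\lambda_0=C_0n^{-1}\log n$ with $C_0$ large. The operator Bernstein inequality (see Rudi et al. 2015) gives $L_\rho+\lambda_0I\preceq2(L_D+\lambda_0I)$ with probability at least $1-1/n$. Since $L_\mu\preceq\Lambda L_\rho$, this implies
$$L_\mu+\lambda_0I\preceq2\Lambda(L_D+\lambda_0I). \tag{12}$$
The provider checks (12) and sets $\tilde f=0$ if it fails.

Otherwise, let $f_0$ be the KRR estimate on $D$ with parameter $\lambda_0$. Given $X$, it is Gaussian with bias $-\lambda_0(L_D+\lambda_0I)^{-1}f$. Write $f=L_\mu^{r-1/2}g$ with $\|g\|_K\le1$. By (12) and the Löwner–Heinz inequality, the $L^2(\mu)$ norm of the bias is at most
$$\lambda_0\,\big\|L_\mu^{1/2}(L_D+\lambda_0I)^{-1/2}\big\|\ \lambda_0^{r-1}\ \big\|(L_D+\lambda_0I)^{1/2-r}L_\mu^{r-1/2}\big\|\le(2\Lambda\lambda_0)^r .$$

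Put $\lambda=n^{-1/(2r+s)}$. Let $\phi_1,\dots,\phi_k$ be the $L^2(\mu)$-orthonormal eigenfunctions of $L_K$ with eigenvalue at least $\lambda$. The trace assumption gives $k\le C\lambda^{-s}$. Given $X$, the covariance of $(\langle f_0,\phi_j\rangle_{L^2(\mu)})_{j\le k}$ is a compression of
$$\frac{\sigma^2}nL_\mu^{1/2}(L_D+\lambda_0I)^{-1}L_D(L_D+\lambda_0I)^{-1}L_\mu^{1/2}\preceq\frac{2\Lambda\sigma^2}nI .$$
Add Gaussian noise to make this covariance exactly $2\Lambda\sigma^2n^{-1}I$, and let $\tilde f$ have the resulting coefficients. Release its values at $n$ independent draws from $\mu$.

Comparing with the Gaussian centered at the true coefficients, as in Proposition 1, bounds both leakages by $C\sqrt n\,\lambda_0^r+2/n$. The error of $\tilde f$ is at most
$$C(\lambda^{2r}+\lambda_0^{2r}+k/n+1/n)\le Cn^{-2r/(2r+s)} .$$
Lemma 1, with $f$ itself as the comparison function, completes the proof. ∎
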